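# THE COST OF AN UNKNOWN THRESHOLD IN EVOLUTIONARY PARETO DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – A sample of size $n$ has Pareto index $\alpha$ below a threshold $x_1$ and Pareto index $\beta$ above it. To first order, $\beta$ can be estimated as well as if $x_1$ were known. We ask how many observations are nevertheless lost. Suppose that $\delta=\log(\beta/\alpha)\to0$ and $n\delta^2\to\infty$. Then maximum likelihood loses $7/\delta^2$ tail observations, a likelihood-weighted mean of Hill estimators loses $6/\delta^2$, and an explicit correction of this mean loses $5/\delta^2$. The constant 5 is minimax, and 6 is optimal among nearly unbiased estimators. We also obtain the exact constants for general smooth functionals, including the value at risk.

**Keywords:** Change point; Deficiency; Second order minimax risk; Pareto distribution

## 1. Introduction

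This paper is concerned with the price of not knowing the threshold $x_1$ when $X_1,\dots,X_n$ are independent with distribution function given by

$$1-F(x)=\Big(\frac{x_0}{x}\Big)^{\alpha}1_{\{x_0\le x\le x_1\}}+\Big(\frac{x_0}{x_1}\Big)^{\alpha}\Big(\frac{x_1}{x}\Big)^{\beta}1_{\{x>x_1\}},\qquad x\ge x_0.\tag{1}$$

Picard and Tribouley [15] studied this model when $\delta=\log(\beta/\alpha)\to0$ and $n\delta^2\to\infty$. In their limit theorem $x_1$ behaves as a change point, and its estimator is independent of the estimator of $\beta$. At that level of precision the threshold is free, and there is no reason to prefer one good way of selecting it to another.

We go one order further. Let $k=n(x_0/x_1)^\alpha$ be the expected number of tail observations. If $x_1$ is known, the Hill estimator of $\beta$ has relative quadratic risk $1/k+O(k^{-2})$. If $x_1$ is estimated by maximum likelihood, we show that the risk becomes

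$$\frac{1}{k-(7+o(1))\,\delta^{-2}}.$$

Thus $7/\delta^2$ is the deficiency, in the sense of Hodges and Lehmann [9]. We construct an estimator for which 7 is replaced by 5, and we prove that 5 cannot be improved. In regular models a bias adjustment makes maximum likelihood second order efficient. Here the best adjustment by a multiple of the bias only reaches $27/4$.

The corresponding constants for the change point itself are classical. They are 26 for maximum likelihood (Terent'yev, see [10, Chapter 7]) and $16\zeta(3)$ for Bayes estimators (Golubev [7], Rubin and Song [16]). The closest work to ours is that of Enikeeva [5], who compares these two methods for a smooth functional of a discontinuous signal in white noise, by means of the limiting likelihood ratio. Foster and George [6] treat a change point as a nuisance in a Gaussian decision problem, and Wu [17] approximates the bias of post-change means after a sequential test. To our knowledge, the exact deficiency of a regular parameter and its minimax value have not been determined. They depend on the interaction between the two kinds of parameter, which disappears in the limiting likelihood ratio.

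The question is motivated by the choice of the number of order statistics in the estimation of a value at risk, which was also the purpose of [15]. Selection rules have since been studied through their rates (Grama and Spokoiny [8]) or their first order limit laws (Drees, Janßen, Resnick and Wang [3]). In model (1), our results rank procedures which these criteria do not separate. We do not treat the cases where $\delta$ is fixed or $n\delta^2$ is bounded.

## 2. Study of the likelihood process

We take $x_0$ as known; this restriction is removed in Section 3.1. The variables $Y_i=\log(X_i/x_0)$ have hazard rate $\lambda(t)=\alpha$ for $t\le\tau=\log(x_1/x_0)$, and $\lambda(t)=\beta$ for $t>\tau$. We write

$$\theta=(\alpha,\beta,\tau),\qquad p=e^{-\alpha\tau},\qquad m=n\delta^2 .$$

Fix $0<\kappa<1/2$ and a non-degenerate compact rectangle $\mathcal V$ of pairs $(\alpha,\tau)\in(0,\infty)^2$ on which $\kappa<p<1-\kappa$. The parameter depends on $n$, and we assume

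**(H)** $(\alpha,\tau)\to(\alpha_0,\tau_0)\in\mathcal V$, $\ \delta\to0$ and $m\to\infty$.

The quantity to be estimated is $\psi(\theta)$. The function $\psi$ is $C^\infty$ on $(0,\infty)^3$ and, like the law (1), does not depend on $\tau$ when $\alpha=\beta$. The following functions of $\theta$ are then smooth:

$$A_1=\frac{\alpha\,\partial_\alpha\psi}{1-p},\quad A_2=\frac{\beta\,\partial_\beta\psi}{p},\quad A_3=\frac{\partial_\tau\psi}{p(\beta-\alpha)},\qquad P=A_2-A_1,\quad Q=\frac{A_1+A_2}{2}+A_3 .$$

Put $I(t)=\#\{i:Y_i\le t\}$, $N(t)=n-I(t)$ and $S(t)=\sum_i\min(Y_i,t)$. When the threshold is placed at $t$, the likelihood is maximal at

$$\hat\alpha(t)=\frac{I(t)}{S(t)},\qquad \hat\beta(t)=\frac{N(t)}{S(\infty)-S(t)} .$$

The second of these is the Hill estimator. Up to a constant, the maximal log-likelihood is

$$\Lambda(t)=I(t)\log\hat\alpha(t)+N(t)\log\hat\beta(t).$$

Let $\hat\psi(t)=\psi(\hat\alpha(t),\hat\beta(t),t)$. A statistician who knows the threshold uses $\psi^*=\hat\psi(\tau)$. Otherwise, the candidate thresholds are the order statistics $Y_{(i)}$ with $\kappa n\le i\le(1-\kappa)n$. We consider two rules for eliminating the threshold from a function $f$ of the candidates:

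$$\text{maximum rule: }\ \langle f\rangle=f(\arg\max\Lambda),\qquad\text{mean rule: }\ \langle f\rangle=\frac{\sum f e^{\Lambda}}{\sum e^{\Lambda}} .$$

The same brackets will be used with other criteria in place of $\Lambda$, and with integrals in place of sums on $\mathbb R$.

Let $\hat\tau$ be the maximizing candidate, $\hat\theta=(\hat\alpha(\hat\tau),\hat\beta(\hat\tau),\hat\tau)$ and $\hat\delta=\log(\hat\beta(\hat\tau)/\hat\alpha(\hat\tau))$. For either rule and any real $c$, define

$$T_c=\langle\hat\psi\rangle+c\,P(\hat\theta)\,\frac{\hat\delta}{1+n\hat\delta^2}.\tag{2}$$

To make all risks finite, $\psi^*$ and $T_c$ are projected on a fixed compact interval whose interior contains $\psi(\alpha,\alpha,\tau)$ for all $(\alpha,\tau)\in\mathcal V$. When undefined, they take an arbitrary value in this interval. The normalized excess risk of an estimator $T$ is

$$\mathcal R_n(T,\theta)=(n\delta)^2\big[\mathbb E_\theta(T-\psi(\theta))^2-\mathbb E_\theta(\psi^*-\psi(\theta))^2\big].$$

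**THEOREM 1.** – *Assume (H). Let $Z(u)=B(u)-|u|/2$, where $B$ is a two-sided standard Brownian motion. For either rule, $n\delta(T_c-\psi^*)$ converges in law, with all its moments, to*

$$\xi=\langle PZ(u)+Qu\rangle+cP,$$

*where the criterion is $Z$, and $P,Q$ are evaluated at $(\alpha_0,\alpha_0,\tau_0)$. Moreover,*

$$\mathcal R_n(T_c,\theta)\longrightarrow \mathbb E\xi^2-2P\,\mathbb E\xi .$$

The last term comes from the correlation between $T_c-\psi^*$ and the error of $\psi^*$. This correlation tends to zero, but it is multiplied by a factor of order $\sqrt m$. Its evaluation is the main part of the proof. No condition on $n\delta^4$ is needed.

## 3. Estimation

Let us set

$$\Sigma=(6-4\zeta(3))P^2+16\zeta(3)Q^2 .$$

**THEOREM 2.** – *Under (H), the limit of $\mathcal R_n(T_c,\theta)$ is*

$$\begin{cases}(\tfrac12+c+c^2)P^2+26\,Q^2&\text{for the maximum rule,}\\[2pt] \Sigma+(c^2-2c)P^2&\text{for the mean rule.}\end{cases}$$

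*The limit of $n\delta(\mathbb E T_c-\psi(\theta))$ is $(\frac32+c)P$ for the maximum rule and $cP$ for the mean rule.*

The smallest of these risks is $\Sigma-P^2$, obtained with the mean rule and $c=1$. The next theorem shows that no other estimator does better.

**THEOREM 3.** – *Let $d_n\to0$, $nd_n^2\to\infty$, $L>0$ and $\Theta_n=\{\theta:(\alpha,\tau)\in\mathcal V,\ 1\le\delta/d_n\le e^L\}$. Every sequence of estimators $T$ satisfies*

$$\liminf_{n}\ \sup_{\Theta_n}\Big\{\mathcal R_n(T,\theta)-\Sigma(\theta)+\Big(1+\frac{4\pi^2}{L^2}\Big)P(\theta)^2\Big\}\ge0 .$$

*If $T$ is nearly unbiased, in the sense that $\sup_{\Theta_n}n|\delta|\,|\mathbb E_\theta T-\psi(\theta)|\to0$, then*

$$\liminf_n\ \sup_{\Theta_n}\{\mathcal R_n(T,\theta)-\Sigma(\theta)\}\ge0 .$$

In the proof, $\Sigma$ appears as the posterior variance due to the threshold. The gain $P^2$ comes from moving the estimates away from the set $\alpha=\beta$, and its coefficient is given by the best constant in Hardy's inequality.

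### 3.1. Tail index and value at risk

For $\psi=\beta$ we have $P=2Q=\beta/p$, so that $\zeta(3)$ cancels in $\Sigma$. Given $N(\tau)$, the variable $\beta(S(\infty)-S(\tau))$ has a gamma law, and therefore $\mathbb E(\psi^*/\beta-1)^2=1/k+O(k^{-2})$ with $k=np$. This gives the last column of Table 1.

Table 1

| Estimator | Coefficient of $P^2$ | Coefficient of $Q^2$ | Tail observations lost for $\beta$ |
|---|---|---|---|
| Maximum likelihood | $1/2$ | $26$ | $7/\delta^2$ |
| Maximum rule, bias removed ($c=-3/2$) | $5/4$ | $26$ | $7.75/\delta^2$ |
| Maximum rule, best correction ($c=-1/2$) | $1/4$ | $26$ | $6.75/\delta^2$ |
| Mean rule, $c=0$ | $6-4\zeta(3)\approx1.19$ | $16\zeta(3)\approx19.23$ | $6/\delta^2$ |
| Mean rule, $c=1$ | $5-4\zeta(3)\approx0.19$ | $16\zeta(3)$ | $5/\delta^2$ |

Since (H) allows arbitrary sequences, Theorem 2 holds uniformly. Suppose that $d_n>0$, $nd_n^2\to\infty$, $d_n'\to0$ and $d_n'/d_n\to\infty$. Letting $L\to\infty$ in Theorem 3, we obtain

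$$\inf_T\ \sup_{(\alpha,\tau)\in\mathcal V,\ d_n\le|\delta|\le d'_n}\ (k\delta)^2\Big[\mathbb E_\theta\Big(\frac T\beta-1\Big)^2-\frac1k\Big]\longrightarrow5 .$$

As an indication of size, $\alpha=1.5$ and $\beta=2.1$ give $7/\delta^2\approx62$. The simulations of [15, Table 3] with these indices, where the procedure performs poorly, have between 55 and 83 tail observations.

The value at risk $x_q$ of a fixed level $q<p$ corresponds to $\psi=\log(x_q/x_0)=\tau+(\log(1/q)-\alpha\tau)/\beta$. Then

$$\beta pP=\frac{p\log(1/p)}{1-p}-\log\frac pq,\qquad \beta pQ=1-\frac12\Big(\frac{p\log(1/p)}{1-p}+\log\frac pq\Big).$$

For small $q$ the proportions $7:6:5$ are approximately recovered. At the level where $Q=0$, maximum likelihood is better than the uncorrected mean, but its excess risk is about 2.6 times the optimal one.

*Remark.* If $x_0$ is unknown, replace it by $X_{(1)}$ and use the other $n-1$ observations. Given $Y_{(1)}=y<\tau$, they form a sample with parameter $(\alpha,\beta,\tau-y)$, and $y$ is of order $1/n$ in every $L^r$. The target moves by $O(y)$, the conditional bias is $O(1/(n|\delta|))$, and the risk of $\psi^*$ moves by $O(y/n+n^{-2})$. The total effect on the risk is $o((n\delta)^{-2})$, so the constants are unchanged. The lower bounds hold a fortiori.

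## 4. Proofs

Let $\mathcal T\subset(0,\infty)$ be a compact interval whose interior contains $\{t:\kappa\le e^{-\alpha_0t}\le1-\kappa\}$. Let $\Omega$ be the event on which $I/n$ and $S/n$ are, uniformly on $\mathcal T\cup\{\infty\}$, within a small fixed distance of their limits. On $\Omega$, for large $n$:

- all candidates lie in $\mathcal T$;
- $I$, $N$, $S$ and $S(\infty)-S$ are of exact order $n$ on $\mathcal T$;
- $\hat\alpha$ and $\hat\beta$ are close to $\alpha_0$, and the projections are inactive.

The probability of $\Omega^c$ is exponentially small in $n$, so remainders need only be estimated on $\Omega$.

We write $X=O_L(a)$ if $\|X1_\Omega\|_r=O(a)$ for every finite $r$. The letter $R\ge1$ denotes a variable which is $O_L(1)$, and $C,c_0$ are positive constants. All three may change from line to line. We put $\alpha^*=\hat\alpha(\tau)$, $\beta^*=\hat\beta(\tau)$ and $\delta^*=\log(\beta^*/\alpha^*)$.

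### 4.1. Proof of Theorem 1

The process $M(t)=I(t)-\int_0^t\lambda(y)N(y)\,dy$ is a sum of $n$ i.i.d. martingales. The score of $(\log\alpha,\log\beta)$ is

$$U=(U_1,U_2)=(M(\tau),\,M(\infty)-M(\tau)).$$

It is centered and $O_L(\sqrt n)$, with covariance $\mathcal I=n\,\mathrm{diag}(1-p,p)$. By Taylor's formula,

$$\Big(\log\frac{\alpha^*}\alpha,\log\frac{\beta^*}\beta\Big)=\mathcal I^{-1}U+O_L(n^{-1}),\qquad \psi^*-\psi=\frac{A_1U_1+A_2U_2}{n}+O_L(n^{-1}).\tag{3}$$

Let $D=n\delta(T_c-\psi^*)$. We shall prove that

$$D=O_L(1),\qquad D\to\xi\ \text{ in law},\qquad \delta\,\mathbb E[UD]\to(\mathbb E\xi)\,(1,-1).\tag{4}$$

The theorem follows, because (3) then gives $\mathcal R_n=\mathbb ED^2+2\delta\,\mathbb E[(A_1U_1+A_2U_2)D]+O(\delta)$.

For $c=0$, (4) is established in Sections 4.2–4.4. The correction in (2) adds $cD'$ to $D$, where

$$D'=P(\hat\theta)\frac{y}{y^2+1/m},\qquad y=\hat\delta/\delta .$$

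By (3) and by (6), (7) below, $P(\hat\theta)=P+O_L(m^{-1}+n^{-1/2})$ and

$$y=1+\delta^{-1}(-1,1)\cdot\mathcal I^{-1}U+O_L(1/m).$$

We always have $|y|/(y^2+1/m)\le\sqrt m$, and $\mathbb P(|y-1|>1/2)=O(m^{-r})$ for every $r$. Hence $D'=P(2-y)+O_L(m^{-1}+n^{-1/2})$. It follows that $D'-P\to0$ in every $L^r$ and that $\delta\,\mathbb E[UD']=P\,(1,-1)+o(1)$. So (4) holds for all $c$.

### 4.2. Expansion of the likelihood

For $t\in\mathcal T$ we use the coordinates

$$\nu=I(t)-I(\tau),\qquad s=S(t)-S(\tau),\qquad u=\delta^2\nu .$$

Note that $|u|\le m$. For $a,b>0$, define the linear forms

$$\ell_{a,b}(\nu,s)=\nu\log(a/b)+(b-a)s,$$
$$G_{a,b}(\nu,s)=A_1(\nu-as)-A_2(\nu-bs)+A_3(b-a)s,$$

where the $A_i$ are taken at the true parameter. The first form is the log-likelihood ratio of $(a,b,t)$ to $(a,b,\tau)$. We write $\ell_*,G_*$ when $(a,b)=(\alpha^*,\beta^*)$.

**PROPOSITION 1.** – *On $\Omega$, for all $t\in\mathcal T$:*

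*(i) $|\ell_*|+|\delta G_*|\le R(1+|u|)$;*

*(ii) $|\Lambda(t)-\Lambda(\tau)-\ell_*|\le R(1+u^2)/m$;*

*(iii) $|n\delta(\hat\psi(t)-\psi^*)-\delta G_*|\le R(1+u^2)(m^{-1}+n^{-1/2})$;*

*(iv) $\Lambda(t)-\Lambda(\tau)\le R-c_0|u|$.*

*Proof of Proposition 1.* – We have $\nu-\lambda(t)s=M(t)-M(\tau)$. By the inequalities of Doob and Rosenthal, the oscillation of $M$ on an interval of length $l\ge1/n$ is $O_L(\sqrt{nl})$. Apply this to the intervals $|t-\tau|\le2^j/m$, $j\ge0$, and sum with weights $2^{-2j/3}$. This gives

$$|\delta|\,|\nu-\lambda(t)s|\le R(1+m|t-\tau|)^{2/3}.\tag{5}$$

Since $|s|\asymp n|t-\tau|$, (5) and Young's inequality imply $m|t-\tau|\le R+C|u|$.

Let $\lambda^*=\alpha^*$ for $t\le\tau$ and $\lambda^*=\beta^*$ for $t>\tau$, and put $e=s-\nu/\lambda^*$. By (3) and (5),

$$|\delta e|\le R(1+|u|)^{2/3}+R|u|m^{-1/2}\le R(1+|u|)^{2/3}.$$

Also $\delta^*/\delta=1+O_L(m^{-1/2})$. Thus $|\nu-\alpha^*s|$ and $|\nu-\beta^*s|$ are at most $R(1+|u|)/|\delta|$. As $\ell_*=-\delta^*(\nu-\alpha^*s)+O(\delta^{*2}|s|)$, this proves (i).

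The identities

$$\hat\alpha(t)-\alpha^*=\frac{\nu-\alpha^*s}{S(t)},\qquad \hat\beta(t)-\beta^*=-\frac{\nu-\beta^*s}{S(\infty)-S(t)}$$

and the preceding bounds give

$$|t-\tau|+\frac{|\nu|+|s|}{n}\le\frac{R(1+|u|)}m,\qquad|\hat\alpha(t)-\alpha^*|+|\hat\beta(t)-\beta^*|\le\frac{R(1+|u|)}{n|\delta|}.\tag{6}$$

In particular $|\hat\beta(t)-\hat\alpha(t)|\le R|\delta|$.

The difference in (ii) is the gain in log-likelihood, at threshold $t$, when $(\alpha^*,\beta^*)$ is replaced by the maximizer. It is at most $Cn$ times the squared distance between the two points. So (ii) follows from (6).

For (iii), expand $\psi$ at $(\alpha^*,\beta^*,\tau)$. Use the two identities above, and $t-\tau=s/\bar N$ with $\bar N$ between $N(t)$ and $N(\tau)$. The linear term is $G_*/n$, up to errors of at most $R(n^{-1/2}+(1+|u|)/m)$ in the coefficients $A_i$. Along the segment of expansion $|\partial_\tau^2\psi|\le R|\delta|$, since this derivative vanishes for $\alpha=\beta$. The other second derivatives are bounded. By (6), the quadratic term multiplied by $n|\delta|$ is at most $R(1+u^2)/m$. This proves (iii).

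For (iv), write $\Lambda(t)=f(I(t),S(t))$ with the convex function

$$f(x,y)=x\log\frac xy+(n-x)\log\frac{n-x}{S(\infty)-y}.$$

It takes the same value $f_0$ at the corners $(0,0)$ and $(n,S(\infty))$. The difference $\Lambda(\tau)-f_0$ is $n$ times the Kullback divergence between two Bernoulli laws whose logits differ by $\delta^*$. It is therefore at least $c_0n\delta^{*2}$.

The point $(I(t),S(t)-e)$ lies on the segment from $(I(\tau),S(\tau))$ to one of the corners, at a fraction at least $|\nu|/n$ of the way. Moreover $\partial_yf(I(t),S(t))=\hat\beta(t)-\hat\alpha(t)$. Using convexity twice, we get

$$\Lambda(t)-\Lambda(\tau)\le-c_0|\nu|\delta^{*2}+R|\delta e|\le-\frac{c_0}2|u|+c_0m\Big(\frac{\delta^*}\delta-1\Big)^2+R(1+|u|)^{2/3}.$$

The middle term is $O_L(1)$, and Young's inequality gives (iv). □

At least $\delta^{-2}$ candidates have $|u|\le1$, and they satisfy $\Lambda(t)-\Lambda(\tau)\ge-R$ by (i) and (ii). With (iv), we obtain for both rules

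$$\langle1_{\{|u|>x\}}\rangle\le Ce^{R-c_0x},\qquad x\ge0.\tag{7}$$

Hence $\langle u^2\rangle=O_L(1)$. For $c=0$, (i) and (iii) now give

$$D=\langle\delta G_*\rangle+O_L(m^{-1}+n^{-1/2}),\qquad D=O_L(1).\tag{8}$$

### 4.3. The Poisson model

Let $a,b$ be close to $\alpha_0$, with $\gamma=\log(b/a)\ne0$. Under $\mathbb E_{a,b}$, let $\Pi$ be a Poisson process with intensity $a$ on $\mathbb R_-$ and $b$ on $\mathbb R_+$. Its points are $\dots<s_0\le0<s_1<\cdots$, and $\Pi(t)=j$ on $[s_j,s_{j+1})$. In this subsection the criterion is $\ell_j=\ell_{a,b}(j,s_j)$, $j\in\mathbb Z$, and $u_j=\gamma^2j$.

Substituting $(b-a)s=\ell_{a,b}+\gamma\nu$ in $G_{a,b}$, we find

$$\gamma G_{a,b}(\nu,s)=P_\gamma\,\ell_{a,b}(\nu,s)+Q_\gamma\,\gamma^2\nu,\tag{9}$$

where

$$P_\gamma=\frac{\gamma(A_2e^\gamma-A_1)}{e^\gamma-1}+\gamma A_3,\qquad Q_\gamma=A_1\Big(\frac1\gamma-\frac1{e^\gamma-1}\Big)+A_2\Big(\frac1{1-e^{-\gamma}}-\frac1\gamma\Big)+A_3 .$$

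These two functions are analytic at $\gamma=0$, with values $P$ and $Q$.

**PROPOSITION 2.** – *For both rules and some $\gamma_0>0$:*

*(i) $|\ell_j|\le R+|u_j|$ and (7) hold, with moment bounds on $R$ that are uniform in $0<|\gamma|\le\gamma_0$;*

*(ii) as $\gamma\to0$, $(\langle\ell\rangle,\langle u\rangle)$ converges in law to the pair $(\langle Z\rangle,\langle u\rangle)$ computed with criterion $Z$;*

*(iii) $\mathbb E_{a,b}\langle\ell\rangle$ and $\mathbb E_{a,b}\langle u\rangle$ depend only on $\gamma$, and are Lipschitz on $(0,\gamma_0]$ and on $[-\gamma_0,0)$.*

*Proof of Proposition 2.* – We have $\mathbb E\ell_j=-|u_j|(\frac12+O(\gamma))+O(\gamma)$. As in (5), $|\ell_j-\mathbb E\ell_j|\le R(1+|u_j|)^{2/3}$. This gives (i). Statement (ii) follows from Donsker's theorem, (i), and the uniqueness of the maximizer of $Z$; compare Dachian [2]. For (iii) we may take $a=1$ by scaling, and we compute the expectations exactly.

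#### 4.3.1. First case: the mean rule

Let $\ell(t)=-\gamma\Pi(t)+(b-1)t$ and $q=e^\ell/\int e^\ell$. Write $[X]=\int X(t)q(t)\,dt$. Denote by $\vartheta_t$ the shift of paths $\ell\mapsto\ell(t+\cdot)-\ell(t)$.

Since $e^{\ell(t)}$ is the likelihood ratio which moves the change to $t$, we have $\mathbb E(e^{\ell(t)}g\circ\vartheta_t)=\mathbb Eg$ for every integrable functional $g$. Also $q(t)=e^{\ell(t)}\,(q(-t)\circ\vartheta_t)$. Hence $\mathbb E(q(t)\,g\circ\vartheta_t)=\mathbb E(q(-t)g)$, and we integrate this equality in $t$.

Let $X(t)$ be a linear combination of $\ell(t)$ and $t$, so that $[X]\circ\vartheta_t=[X]-X(t)$. Taking $g=[X]$ and $g=[X]^2$, we obtain

$$\mathbb E\,[X]=0,\qquad \mathbb E\big([X]^2\big)=\mathbb E\big([X^2]-[X]^2\big).\tag{10}$$

The same argument applies to $Z$ in place of $\ell$, where identities of this kind are known [7,14].

For $(x,y)$ near $(\gamma,b-1)$, integration between consecutive points gives

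$$\int e^{-x\Pi(t)+yt}\,dt=\frac{e^x-1}{y}\sum_je^{-xj+ys_j}.$$

Taking logarithmic derivatives, we find $\langle j\rangle=[\Pi]+1/(1-e^{-\gamma})$ and $\langle s_j\rangle=[t]+1/(b-1)$. By (10),

$$\mathbb E\langle u\rangle=\frac{\gamma^2}{1-e^{-\gamma}},\qquad\mathbb E\langle\ell\rangle=1-\frac{\gamma}{1-e^{-\gamma}} .$$

Both are analytic at $0$.

#### 4.3.2. Second case: the maximum rule

Fix the sign of $\gamma$. For small $z$, put $x=\gamma-z\gamma^2$ and $\omega(t)=-x\Pi(t)+(b-1)t$. Then

$$\max_j(\ell_j+zu_j)=\sup\omega-\max(x,0).$$

The halves $(\omega(\pm t))_{t\ge0}$ are independent Lévy processes with negative means. Write $\log\mathbb Ee^{r\omega(\pm1)}=\gamma^2r\,k_\pm(r)$, that is,

$$\gamma^2r\,k_+(r)=(e^\gamma-1)r+e^\gamma(e^{-xr}-1),\qquad\gamma^2r\,k_-(r)=-(e^\gamma-1)r+e^{xr}-1 .$$

The functions $k_\pm$ are entire in $(r,z,\gamma)$, and equal $(r-1)/2\pm z$ at $\gamma=0$.

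We use two classical facts (see [11]). One half has no positive jumps, so its supremum is exponential, with rate equal to the positive root $r_0$ of its function $k_\pm$. The other half has no negative jumps. If $\tilde k$ is its function, its supremum has Laplace transform $\tilde k(0)/\tilde k(-r)$, by the Pollaczek–Khinchine formula. Therefore

$$\mathbb E\sup\omega=-\frac{\tilde k'(0)}{\tilde k(0)}+\frac{\tilde k(0)}{r_0\,\tilde k(-r_0)} .$$

By the implicit function theorem, $r_0$ is analytic in $(z,\gamma)$ near the origin. Thus $\mathbb E\max_j(\ell_j+zu_j)$ extends analytically to a neighbourhood of the origin. Its value at $z=0$ is $\mathbb E\langle\ell\rangle$. Its derivative in $z$ there is $\mathbb E\langle u\rangle$, by convexity and the almost sure uniqueness of the maximizer. This proves (iii). □

### 4.4. Covariance with the score

We now complete the proof of (4) for $c=0$. Since $\delta U$ is of order $\sqrt m$, we need $D$ up to $o(m^{-1/2})$. We therefore approximate the sample by the Poisson model, and pass to Brownian motion only at the end.

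Fix a small $\varepsilon>0$ and put

$$W=m^\varepsilon,\qquad J=\lceil W/\delta^2\rceil,\qquad w=W^2/m .$$

We write $x\lesssim y$ if $x\le W^Cy$ for large $n$, with $C$ independent of $\varepsilon$. An event is called *negligible* if its probability is $O(m^{-r})$ for all $r$. By Markov's inequality, $\{R>\sqrt W\}$ is negligible.

Truncation gives the following rule, which we use repeatedly. If $X=O_L(m^C)$, $\mathbb E|X|\lesssim m^{-x}$ and $X'=O_L(W^Cm^{y})$, then $\mathbb E|XX'|\lesssim m^{y-x}$.

#### 4.4.1. Coupling

Let $\tau'=\tau-w$, let $\mathcal G$ be generated by the variables $\min(Y_i,\tau')$, and let $K=N(\tau')$. Put

$$\sigma=S(\tau),\qquad\bar\sigma=\mathbb E(\sigma\mid\mathcal G),\qquad\rho=\bar\sigma-S(\tau')=K(1-e^{-\alpha w})/\alpha .$$

Given $\mathcal G$, the difference $\sigma-\bar\sigma$ is a sum of $K$ independent centered variables of variance $O(w^3)$. Hence $\mathbb E|\sigma-\bar\sigma|\lesssim1/(m|\delta|)$.

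In the clock $S(t)-\bar\sigma$, started at $-\rho$, the $K$ remaining observations arrive with intensity $\alpha$ until the stopping time $\sigma-\bar\sigma$, and with intensity $\beta$ afterwards. Generate them by thinning a unit Poisson measure on $\mathbb R\times\mathbb R_+$ which is independent of $\mathcal G$. From the same measure, generate the process $\Pi$ of Section 4.3 with $(a,b)=(\alpha,\beta)$. Then $\Pi$ is independent of $\mathcal G$.

The expected number of disagreements between the two processes, from $-\rho$ to the last observation, is at most $|\beta-\alpha|\,\mathbb E|\sigma-\bar\sigma|\lesssim1/m$. Let $\mathbf v$ be the vector formed by the signed number of observations from $\sigma$ to $\bar\sigma$ in the clock $S$, and by $\bar\sigma-\sigma$. By compensation, $\mathbb E|\delta\mathbf v|\lesssim1/m$.

There is therefore an event $\mathcal A\subset\Omega$, with $\mathbb P(\mathcal A^c)\lesssim1/m$, on which:

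- there is no disagreement, and $|\delta\mathbf v|\le1$;
- $s_{-J}>-\rho$ and $K-\Pi[-\rho,0]\ge J$, where $\Pi[x,y]$ counts the points of $[x,y]$;
- the points $s_j$, $|j|\le J$, correspond to candidates, with coordinates $(\nu,s)=(j,s_j)+\mathbf v$.

The local data $\mathcal L=(s_j)_{|j|\le J}$ have score $V=(J+1+\alpha s_{-J},\ J-\beta s_J)$. Put $\rho'=\max(\rho,-s_{-J})$ and $K'=\max(J,K-\Pi[-\rho',0])$, and define

$$\bar U=\big(M(\tau')+\Pi[-\rho',0]-\alpha\rho',\ K'-\beta s_{K'}\big),\qquad U^0=\big(M(\tau'),\ K-\beta(s_{J+K}-s_J)\big).$$

On $\mathcal A$ we have $|U-\bar U|\le C|\mathbf v|$. The vector $U^0$ is independent of $\mathcal L$, centered, and has covariance $\mathcal I(\mathrm{Id}+O(w))$. The independence of the increments of $\Pi$ and Rosenthal's inequality give

$$\mathbb E(\bar U-U^0\mid\mathcal L)=V,\qquad\bar U-U^0=O_L(W/|\delta|).\tag{11}$$

Indeed, the difference only involves a time interval, and a number of spacings, which are $O_L(W^2/\delta^2)$.

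#### 4.4.2. Reduction to the local data

For $h\in\mathbb R^2$ with $|h|\le W/\sqrt n$, put $(a,b)=(\alpha e^{h_1},\beta e^{h_2})$. Then $\gamma=\delta+h_2-h_1\sim\delta$. Define

$$F_h=\langle\delta G_{a,b}(j,s_j)\rangle,\qquad\text{with criterion }\ell_{a,b}(j,s_j),\quad|j|\le J .$$

This is a function of $h$ and $\mathcal L$. The following lemma is proved in Section 4.4.4.

**LEMMA 1.** – *Let $0<\eta\le1$. The largest change in $F_h$ that can be caused by altering each value of the criterion by at most $\eta$ has expectation $\lesssim\eta^{2/3}$, uniformly in $h$.*

The quantities $j-as_j$, $j-bs_j$ and $\delta s_j$ are $O_L(W/|\delta|)$, even after taking the supremum over $|j|\le J$ and over $|\log(a/\alpha)|,|\log(b/\beta)|\le|\delta|$. This has two consequences. First, $\sup_h|F_h|=O_L(W)$. Second, outside a negligible event and in the same range,

$$|\nabla\ell_{a,b}(j,s_j)|+|\nabla\,\delta G_{a,b}(j,s_j)|\lesssim1/|\delta|,\tag{12}$$

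where the gradient is taken in $(\log a,\log b)$. With Lemma 1, this gives, uniformly in $h$,

$$\mathbb E|F_h-F_0|\lesssim m^{-1/3}.\tag{13}$$

Let $H=\mathcal I^{-1}U^0$, replaced by $0$ on the negligible event where its norm exceeds $W/\sqrt n$. It is independent of $\mathcal L$, so (13) also holds for $F_H$. We claim that

$$\mathbb E\,|\langle\delta G_*\rangle-F_H|\,1_\Omega\lesssim m^{-2/3},\tag{14}$$

where the first bracket is the one in (8).

The event $\mathcal A^c$ contributes $\lesssim1/m$. On $\mathcal A$, outside a negligible event, we pass from the first term to the second in four steps.

1. By (7) and Proposition 1(i), discarding the candidates outside the window $|j|\le J$ costs $O(e^{-c_0W})$.
2. By Proposition 1(ii), replacing $\Lambda-\Lambda(\tau)$ by $\ell_*$ alters the criterion by $\lesssim1/m$.
3. Removing the shift $\mathbf v$ adds a constant to the criterion, which has no effect. It changes $\delta G_*$ by $O(|\delta\mathbf v|)$.
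4. By (3) and (11), $(\log(\alpha^*/\alpha),\log(\beta^*/\beta))$ differs from $H$ by $\lesssim1/(n|\delta|)$. By (12), replacing one by the other alters the criterion and $\delta G$ by $\lesssim1/m$.

Lemma 1, applied conditionally on $H$, proves (14).

For small $\varepsilon$, (8), (13) and (14) show that $D-F_0\to0$ in probability. By (9) and Proposition 2, $F_0\to\xi$ in law. This is the second assertion of (4).

For the third assertion, (8) and (14) allow us to replace $D$ by $F_H$ in $\delta\,\mathbb E[UD]$, with an error $O(|\delta|+W^Cm^{-1/6})$. We may then replace $U$ by $\bar U$, since $\mathbb E|\delta(U-\bar U)|\lesssim m^{-1/2}$. Finally, (11) and (13) give $\delta\,\mathbb E[(\bar U-U^0)F_H]=\delta\,\mathbb E[VF_0]+o(1)$. Writing $\varphi(h)=\mathbb EF_h$, we obtain

$$\delta\,\mathbb E[UD]=\delta\,\mathbb E[U^0\varphi(H)]+\delta\,\mathbb E[VF_0]+o(1).\tag{15}$$

#### 4.4.3. Change of measure

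Let $L_h$ be the likelihood ratio of $\mathcal L$ for the intensities $(a,b)$ against $(\alpha,\beta)$. Since $\mathcal L$ is made of $2J+1$ independent exponential spacings, $\log L_h=h\cdot V+O_L(J|h|^2)$, and $L_h$ has bounded moments of each order. Hence $\|L_h-1-h\cdot V\|_2\lesssim1/m$.

On the other hand, by (9) and Proposition 2(i),

$$\mathbb E[L_hF_h]=\mathbb E_{a,b}F_h=\frac\delta\gamma\,\mu(\gamma)+O(1/m),\qquad\text{where }\ \mu(\gamma)=\mathbb E_{a,b}\langle P_\gamma\ell+Q_\gamma u\rangle .$$

By Proposition 2(iii), $\mu(\gamma)=\mu(\delta)+O(|h|)$. By (13), $|h\cdot\mathbb E[V(F_h-F_0)]|\lesssim m^{-5/6}$. Therefore

$$\varphi(h)=\mu(\delta)\Big(1+\frac{h_1-h_2}{\delta}\Big)-h\cdot\mathbb E[VF_0]+O\big(|h|+W^Cm^{-5/6}\big).$$

Now $\mathbb EU^0=0$, $\mathbb E[U^0H^\top]=\mathrm{Id}+O(w)$ and $|\delta\,\mathbb E[VF_0]|\lesssim1$. It follows that

$$\delta\,\mathbb E[U^0\varphi(H)]=\mu(\delta)\,(1,-1)-\delta\,\mathbb E[VF_0]+O\big(|\delta|+W^Cm^{-1/3}\big).$$

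The terms $\delta\,\mathbb E[VF_0]$ cancel in (15), and $\mu(\delta)\to\mathbb E\xi$ by Proposition 2. With $\varepsilon$ small enough, this proves (4) and Theorem 1. □

#### 4.4.4. Proof of Lemma 1

For the mean rule the change is at most $(e^{2\eta}-1)\max_j|\delta G_{a,b}(j,s_j)|$, whose expectation is $\lesssim\eta$.

For the maximum rule, the new maximizer belongs to the set $\{|j|\le J:\ell_j\ge\max\ell-2\eta\}$. Let $\Delta$ be the diameter of this set. By (9), the change is at most $C(\eta+\delta^2\Delta)$.

Let $g\ge1$ be an integer. If $\Delta\ge2g-1$, the set has points on both sides of some block $[lg,(l+1)g]$. Then

$$\Big|\max_{j\ge(l+1)g}\ell_j-\max_{j\le lg}\ell_j\Big|\le2\eta .$$

This difference is the sum of $\ell_{(l+1)g}-\ell_{lg}$ and an independent variable. The increment contains $g$ independent exponential variables with a common scale of order $|\delta|$, so its density is at most $C/(|\delta|\sqrt g)$. There are at most $2J/g$ blocks, and hence

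$$\mathbb P(\Delta\ge2g-1)\le CW\eta\,(g\delta^2)^{-3/2}.$$

Taking $g=\max(1,\lfloor x/(2\delta^2)\rfloor)$ gives $\mathbb P(\delta^2\Delta>x)\le\min(1,CW\eta\,x^{-3/2})$ for all $x>0$. Integrating in $x$, we get $\mathbb E[\delta^2\Delta]\le C(W\eta)^{2/3}$. □

### 4.5. Proof of Theorem 2

By Theorem 1 and (3), only the first two moments of $\xi$ are needed. The symmetry $u\mapsto-u$ gives $\mathbb E\langle u\rangle=\mathbb E(\langle Z\rangle\langle u\rangle)=0$ for both rules.

For the maximum rule, $\langle Z\rangle$ is the larger of two independent standard exponential variables. Its first two moments are $3/2$ and $7/2$; the first also underlies the change point penalty of Ninomiya [13]. The maximizer of $Z$ has second moment 26 [10, Chapter 7]. Thus, for $c=0$,

$$\mathbb E\xi=\tfrac32P,\qquad\mathbb E\xi^2=\tfrac72P^2+26Q^2 .$$

For the mean rule and $c=0$, (10) gives $\mathbb E\xi=0$. It also shows that $\mathbb E\xi^2$ is the expected variance of $PZ(u)+Qu$ under the density proportional to $e^Z$. This is the quadratic form at $(P,Q)$ of the Hessian, at $(1,0)$, of

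$$\Phi(x,y)=\mathbb E\log\int_{\mathbb R}e^{xZ(u)+yu}\,du .$$

Differentiation under the expectation is justified by the bound (7), which holds for the criteria $xZ(u)+yu$ uniformly near $(1,0)$.

We compute $\Phi$ by the method which Novikov and Kordzakhia [14] applied to the variable $y$. Dufresne's identity [4] states that, for $r>0$, the integral $\int_0^\infty e^{xB(u)-ru}du$ has the law of $2/(x^2\Gamma)$, where $\Gamma$ is a standard gamma variable of shape $2r/x^2$. The two half-lines are independent. With $\Psi$ the digamma function, this gives

$$\Phi(x,y)=\log\frac2{x^2}+\Psi\Big(\frac2x\Big)-\Psi\Big(\frac{x-2y}{x^2}\Big)-\Psi\Big(\frac{x+2y}{x^2}\Big).$$

Recall that $\Psi'(2)=\Psi'(1)-1$, $\Psi''(1)=-2\zeta(3)$ and $\Psi''(2)=2-2\zeta(3)$. At $(1,0)$ we find $\partial_x\partial_y\Phi=0$, $\partial_y^2\Phi=-8\Psi''(1)=16\zeta(3)$ and

$$\partial_x^2\Phi=2+4\Psi''(2)+4\Psi'(2)-2\Psi''(1)-4\Psi'(1)=6-4\zeta(3).$$

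Hence $\mathbb E\xi^2=\Sigma$. For either rule, adding $cP$ to $\xi$ gives the stated formulas. □

### 4.6. Proof of Theorem 3

We use a prior built from a Dirichlet eigenfunction, as Levit [12] and Bickel [1] did for regular models. Let $\log\alpha$, $\tau$ and $v=\delta/d_n$ be independent, with the following laws:

- $\log\alpha$ has a smooth density with finite Fisher information, and $\alpha$ stays in its side of $\mathcal V$;
- $\tau$ is uniform on the other side of $\mathcal V$;
- $v$ has density $\phi^2$ on $[1,e^L]$, where $\phi(v)$ is proportional to $\sqrt v\,\sin(\pi\log v/L)$.

Expectations now include the prior. Put $g=2\phi'/\phi$. Since $-\phi''=(\frac14+\pi^2/L^2)\phi/v^2$, we have

$$\mathbb Eg(v)^2=(1+4\pi^2/L^2)\,\mathbb Ev^{-2}.\tag{16}$$

We may assume that $T$ has finite Bayes risk. Let $Y$ denote the sample, and set

$$\tilde\psi=\mathbb E(\psi\mid\tau,Y),\qquad D=nd_n(T-\psi^*),\qquad\Xi_n=nd_n(\tilde\psi-\psi^*).$$

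Both $T$ and $\psi^*$ are functions of $(\tau,Y)$. By orthogonality,

$$\mathbb E[v^{-2}\mathcal R_n(T,\theta)]=\mathbb E(D-\Xi_n)^2-\mathbb E\,\Xi_n^2 .\tag{17}$$

We first identify $\Xi_n$. By a subsequence argument, the second expansion in (3) holds in $L^2$ uniformly on $\Theta_n$. Insert it in $\tilde\psi-\psi^*$, and integrate by parts in $(\log\alpha,\log\beta)$, using that $U$ is the score. The logarithmic gradient of the prior is $d_n^{-1}g(v)(-1,1)$ plus a term bounded in $L^2$. Hence

$$\Xi_n=\mathbb E\big(P\,g(v)\mid\tau,Y\big)+O_{L^2}(d_n).$$

Let $P^\circ,Q^\circ,\Sigma^\circ$ be the values at $(\alpha,\alpha,\tau)$, and let $\Xi=P^\circ g(v)$. This is a fixed square integrable function of $(\alpha,v,\tau)$. The pair $(\alpha^*,\delta^*/d_n)$ is a function of $(\tau,Y)$ and is consistent for $(\alpha,v)$. Approximating $\Xi$ by bounded continuous functions, we conclude that

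$$\|\Xi_n-\Xi\|_2\to0 .\tag{18}$$

We next show that, both for $\Xi'=\Xi$ and for $\Xi'=0$,

$$\liminf_n\mathbb E(D-\Xi')^2\ge\mathbb E[v^{-2}\Sigma^\circ].\tag{19}$$

Given $(\alpha,v,Y)$, the estimator $T$ is constant. The conditional second moment is therefore at least the posterior variance of

$$t\mapsto nd_n\hat\psi(t)+\Xi'(\alpha,v,t).$$

Fix the true $(\alpha,v,\tau)$, with $\tau$ interior, and put $t=\tau+z/(m\alpha p)$. The posterior density of the threshold is proportional to the exponential of

$$\ell_{\alpha,\beta}(\nu,s)=-\delta\,(M(t)-M(\tau))-\big(\tfrac\alpha2+O(\delta)\big)\delta^2|s| .$$

By the martingale central limit theorem, this process converges in law to $Z(z)$, uniformly on compact sets. By (5) it is at most $R-c_0|z|$, so the normalizing integral converges jointly. By Proposition 1(iii), (3) and (9), uniformly on compact sets,

$$n\delta(\hat\psi(t)-\psi^*)=P^\circ\ell_{\alpha,\beta}(\nu,s)+Q^\circ z+o_{\mathbb P}(1).$$

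Moreover $\Xi'$ is continuous in $t$.

Write the variance as half the double integral of the squared differences, and restrict this integral to $[-r,r]^2$. The restricted integral converges in law. Apply Fatou's lemma, first to the sample and then to the prior, and let $r\to\infty$. By Section 4.5, the expected limiting variance is $v^{-2}\Sigma^\circ$. This proves (19).

Combining (16)–(19), we obtain

$$\liminf_n\ \mathbb E\Big[v^{-2}\Big\{\mathcal R_n(T,\theta)-\Sigma^\circ+\Big(1+\frac{4\pi^2}{L^2}\Big)(P^\circ)^2\Big\}\Big]\ge0 .$$

Since $\Sigma-\Sigma^\circ$ and $P-P^\circ$ tend to zero uniformly on $\Theta_n$, the first assertion follows.

If $T$ is nearly unbiased, then $\mathbb E(D\mid\theta)\to0$ uniformly, by (3). So $\mathbb E[D\,\Xi]\to0$. By (18), the right side of (17) is then

$$\mathbb ED^2-2\,\mathbb E[D\,\Xi_n]=(1+o(1))\,\mathbb ED^2+o(1).$$

The second assertion follows from (19) with $\Xi'=0$. □
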